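# The generalized von Neumann–Jordan constant, the Domínguez–Lorenzo condition and new thresholds for normal structure

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Dinarvand proved that a Banach space $X$ has property (D) if $C_{NJ}^{(p)}(X)<1+(WCS(X)/2)^p$. For $1<p<\infty$ we obtain the stronger (DL)-condition under the weaker hypothesis $C_{NJ}^{(p)}(X)<\max\{1+(WCS(X)/2)^p,\,c_p\}$, where $c_p$ depends only on $p$ and $c_2=1.3302\ldots$. We also prove a new lower bound for $WCS(X)$ in spaces without the Schur property. It implies that $X$ has uniform normal structure if $C_{NJ}(X)\le 1.3836$ or $J(X)\le 1.637$. Hence the known thresholds $(1+\sqrt3)/2$ and $(1+\sqrt5)/2$ are not optimal. We do not determine the optimal thresholds, but we show that they are below $1.406$ and $1.669$.

**KEYWORDS:** Multivalued nonexpansive mapping; (DL)-condition; Normal structure; Generalized von Neumann–Jordan constant; James constant; Weakly convergent sequence coefficient.

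**AMS Subject Classification:** 46B20, 47H10.

## 1. INTRODUCTION

Kirk's fixed point theorem rests on normal structure. For multivalued nonexpansive mappings, a similar role is played by the Domínguez–Lorenzo condition ((DL)-condition) and the weaker property (D), introduced in [5, 4]. Both imply weak normal structure. For single-valued mappings, a fixed point theorem in all reflexive spaces has recently been announced [18]. Our subject is the geometric properties themselves, and how close to a Hilbert space a space must be in order to have them.

Let $X$ be a real Banach space of dimension at least two, with unit sphere $S_X$. Its James constant and generalized von Neumann–Jordan constant are

$$J(X)=\sup_{x,y\in S_X}\min\{\|x+y\|,\|x-y\|\},\qquad C_{NJ}^{(p)}(X)=\sup_{(x,y)\ne(0,0)}\frac{\|x+y\|^p+\|x-y\|^p}{2^{p-1}(\|x\|^p+\|y\|^p)}.$$

We write $C_{NJ}=C_{NJ}^{(2)}$.

Our starting point is Dinarvand's theorem [8, Theorem 3.1] that

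$$C_{NJ}^{(p)}(X)<1+\Big(\frac{WCS(X)}2\Big)^p \tag{1.1}$$

implies property (D). The case $p=2$ is due to Dhompongsa et al. [4], and it leads to the numerical criterion $C_{NJ}(X)<1.273\ldots$. Further criteria involve the coefficients $\mu(X)$ and $R(1,X)$ [8, 11, 15, 22]. The best purely numerical bound that we can extract from these papers is $C_{NJ}(X)<(3+\sqrt5)/4=1.309\ldots$, by way of $R(1,X)\le J(X)\le\sqrt{2C_{NJ}(X)}$ (see [16, 17]).

For uniform normal structure, the early sufficient conditions $J(X)<3/2$ [10] and $C_{NJ}(X)<5/4$ [16] were improved to

$$J(X)<\frac{1+\sqrt5}2=1.618\ldots,\qquad C_{NJ}(X)<\frac{1+\sqrt3}2=1.366\ldots \tag{1.2}$$

in [7] and [6, 19], respectively. Many variants with additional parameters have followed, for example [17, 20]. As far as we know, neither number in (1.2) has been improved. Bynum's space $\ell_{2,\infty}$, which lacks normal structure, has $J=1+1/\sqrt2$ and $C_{NJ}=3/2$ [14].

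In Theorem 3.1 we weaken hypothesis (1.1) and strengthen its conclusion to the (DL)-condition. In Theorem 3.4 we estimate $WCS(X)$ using blocks of every dyadic length, which takes us past both numbers in (1.2). The numerical consequences are as follows.

| Property | Constant | Earlier threshold | New threshold | Optimal threshold is below |
|---|---|---|---|---|
| (DL)-condition | $C_{NJ}$ | $1.309\ldots$ | $1.3302\ldots$ | $1.406$ |
| Uniform normal structure | $C_{NJ}$ | $1.366\ldots$ | $1.3836\ldots$ | $1.406$ |
| Uniform normal structure | $J$ | $1.618\ldots$ | $1.6371\ldots$ | $1.669$ |

## 2. PRELIMINARIES

For nonempty bounded sets $A,E\subset X$, put $r_E(A)=\inf_{x\in E}\sup_{z\in A}\|x-z\|$. The space $X$ has *normal structure* if $r_E(E)<\operatorname{diam}E$ for every bounded convex set $E$ of positive diameter. Let $N(X)$ be the infimum of $\operatorname{diam}E/r_E(E)$ over these sets. Then $X$ has *uniform normal structure* if $N(X)>1$.

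If $X$ does not have the Schur property, its *weakly convergent sequence coefficient* is

$$WCS(X)=\inf\frac{\lim_{n\ne m}\|u_n-u_m\|}{\limsup_n\|u_n\|}.$$

The infimum runs over the weakly null sequences that are not norm null and for which the numerator exists. Every bounded sequence has a subsequence for which this double limit exists. For Schur spaces we put $WCS(X)=2$. A reflexive space with $WCS(X)>1$ has normal structure [3], and a space with $J(X)<2$ is reflexive [13].

For a bounded sequence $\{x_n\}$ in $E$, its asymptotic radius and center are

$$r(E,\{x_n\})=\inf_{x\in E}\limsup_n\|x_n-x\|,$$

$$A(E,\{x_n\})=\{x\in E:\limsup_n\|x_n-x\|=r(E,\{x_n\})\}.$$

The sequence is *regular* with respect to $E$ if all its subsequences have the same asymptotic radius. The space $X$ satisfies the *(DL)-condition* if there is $\lambda\in[0,1)$ such that

$$r_E\big(A(E,\{x_n\})\big)\le\lambda\, r(E,\{x_n\})$$

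for every nonempty weakly compact convex set $E$ and every regular sequence $\{x_n\}$ in $E$. We need property (D) only through the following result.

**Theorem 2.1** ([4, 5]). *Suppose that $X$ satisfies the (DL)-condition. Then $X$ has property (D), and $X$ has normal structure if it is reflexive. Moreover, let $E\subset X$ be nonempty, weakly compact and convex, and let $KC(E)$ be the family of its nonempty compact convex subsets. Then every mapping $T:E\to KC(E)$ that is nonexpansive for the Hausdorff metric has a fixed point.*

From now on, $1<p\le\infty$, $\ 1/p+1/q=1$ and

$$\theta=2^{-q}.$$

Nothing is lost by excluding $p=1$: since $C_{NJ}^{(1)}(X)=2$, condition (1.1) never holds in that case.

To treat the James and von Neumann–Jordan constants together, let $M_p(X)$ be the least constant $M$ such that

$$\min\{\|x+y\|,\|x-y\|\}\le M\,\big\|(\|x\|,\|y\|)\big\|_p\qquad(x,y\in X). \tag{2.1}$$

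The supremum defining $J(X)$ may equally be taken over the unit ball, and it is at least $\sqrt2$ (see [10, 16]). Thus

$$M_\infty(X)=J(X)\ge\sqrt2,\qquad 1\le M_p(X)^p\le2^{p-2}C_{NJ}^{(p)}(X)\quad(p<\infty). \tag{2.2}$$

We use the duality of $\ell_p$ and $\ell_q$ in the following form. If $a_i\ge0$ and $b_i>0$, then

$$\sum_ia_it_i\le\|(b_it_i)_i\|_p\ \text{ for all }t_i\ge0\quad\Longrightarrow\quad\sum_i(a_i/b_i)^q\le1. \tag{2.3}$$

The last tool is the standard spreading model construction of Brunel and Sucheston. Let $\{u_n\}$ be weakly null, let $v\in X$, and let $\mathcal U$ be a free ultrafilter on $\mathbb N$. On the vector space with algebraic basis $e_0,e_1,e_2,\ldots$, define the seminorm

$$\Big|\sum_{i=0}^ka_ie_i\Big|=\lim_{n_1,\mathcal U}\cdots\lim_{n_k,\mathcal U}\Big\|a_0v+\sum_{i=1}^ka_iu_{n_i}\Big\|. \tag{2.4}$$

**Lemma 2.2.** *The seminorm (2.4) has the following properties.*

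(i) *It is unchanged when zeros are inserted into, or removed from, the list $a_1,a_2,\ldots$.*

(ii) *It does not increase when a coefficient $a_i$ with $i\ge1$ is replaced by zero.*

(iii) *It satisfies the inequalities defining $M_p(X)$ and $C_{NJ}^{(p)}(X)$, with the same constants.*

*Proof.* Assertion (i) is immediate, and (iii) follows by taking limits. For (ii), the function

$$\varphi(w)=\lim_{n_{i+1},\mathcal U}\cdots\lim_{n_k,\mathcal U}\Big\|w+\sum_{j>i}a_ju_{n_j}\Big\|$$

is convex and continuous on $X$, hence weakly lower semicontinuous. Therefore $\varphi(w)\le\lim_{n_i,\mathcal U}\varphi(w+a_iu_{n_i})$. Apply this to $w=a_0v+\sum_{1\le j<i}a_ju_{n_j}$ and take the remaining limits. □

## 3. MAIN RESULTS

For $1<p<\infty$, put $g(t)=(2^{p-2}t)^{1-q}$. The function

$$t\longmapsto g(t)+\theta g(t)^2\big(1+\theta(t-1)^{1-q}\big)$$

decreases strictly from $+\infty$ to $0$ on $(1,\infty)$. Let $c_p$ be the point where it equals $1$. In particular, $c_2=1.3302\ldots$ is the only root greater than $1$ of

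$$16t(t-1)^2=4t-3.$$

**Theorem 3.1.** *Let $1<p<\infty$ and let $X$ be a Banach space such that*

$$C_{NJ}^{(p)}(X)<\max\Big\{1+\Big(\frac{WCS(X)}2\Big)^p,\ c_p\Big\}. \tag{3.1}$$

*Then $X$ satisfies the (DL)-condition.*

*Proof.* Write $C=C_{NJ}^{(p)}(X)$, $K=2^{p-2}C$ and $\kappa=K^{-q/p}=g(C)$. Let $E$ be nonempty, weakly compact and convex, and let $\{x_n\}\subset E$ be regular. Put $r=r(E,\{x_n\})$ and $A=A(E,\{x_n\})$. If $r=0$, then $A$ is a singleton and there is nothing to prove. So assume $r>0$.

Keeping $A$ fixed, pass to a subsequence that converges weakly to some $x\in E$ and for which $\lim_{n\ne m}\|x_n-x_m\|$ exists. By regularity,

$$\liminf_n\|x_n-c\|\ge r\qquad(c\in E). \tag{3.2}$$

Fix $z\in A$ and form the seminorm (2.4) with $u_n=(x_n-x)/r$ and $v=(z-x)/r$. Set

$$\rho=|e_0|=\|z-x\|/r,\qquad d=|e_1-e_2|.$$

Since $x$ does not depend on $z$, it suffices to bound $\rho$ by a constant $\lambda<1$ depending only on $X$ and $p$. We may assume $\rho>0$.

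By (3.2) with $c=x$, we have $d\ge WCS(X)\ge1$. By (3.2) and $z\in A$, we have $|e_1-e_0|=1$, so $\rho\le1$ by Lemma 2.2(ii). Applying (3.2) on the segment $[x,z]$ gives $|e_1+te_0|\ge1$ for $-1\le t\le0$. This function of $t$ is convex and equals $1$ at $t=-1$. Hence

$$|e_1+te_0|\ge1\qquad(t\ge-1). \tag{3.3}$$

The unit vectors $e_1-e_0$ and $e_2-e_0$ have a difference of seminorm $d$. By Lemma 2.2(ii), their sum has seminorm at least $2\rho$. Therefore

$$(2\rho)^p+d^p\le2^pC. \tag{3.4}$$

In particular, $\rho^p\le C-(WCS(X)/2)^p$. This proves the theorem when (1.1) holds.

Now suppose $C<c_p$. Let $\xi,\eta,\zeta\ge0$ and put

$$a=\zeta(e_1-e_0),\qquad b=\xi e_0+\eta e_1.$$

By Lemma 2.2(i) and (ii), both vectors $\xi e_0\pm\eta(e_1-e_2)$ have seminorm at least $|b|$. Thus

$$|b|^p\le K\big((\rho\xi)^p+(d\eta)^p\big). \tag{3.5}$$

Moreover, (3.3) gives $|a+b|\ge\zeta+\eta$, and Lemma 2.2(ii) gives $|a-b|\ge\rho(\zeta+\xi)$. Consequently,

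$$\frac{1+\rho}2\,\zeta+\frac\rho2\,\xi+\frac12\,\eta\le\Big(\frac{|a+b|^p+|a-b|^p}2\Big)^{1/p}\le\Big(K\zeta^p+K^2(\rho\xi)^p+K^2(d\eta)^p\Big)^{1/p}.$$

By (2.3),

$$\kappa\Big(\frac{1+\rho}2\Big)^q+\theta\kappa^2(1+d^{-q})\le1.$$

From (3.4) we have $C-\rho^p>0$ and $d^{-q}\ge\theta(C-\rho^p)^{1-q}$. Hence $\Psi(\rho)\le1$, where

$$\Psi(s)=\kappa\Big(\frac{1+s}2\Big)^q+\theta\kappa^2\big(1+\theta(C-s^p)^{1-q}\big),\qquad0\le s<C^{1/p}.$$

The function $\Psi$ is increasing and depends only on $p$ and $C$. Since $1\le C<c_p$, its limit as $s\uparrow1$ is greater than $1$ (possibly infinite). Choose $\lambda\in(0,1)$ with $\Psi(\lambda)>1$. Then $\rho<\lambda$, as required. □

Combining Theorems 2.1 and 3.1 gives the following.

**Corollary 3.2.** *Suppose that (3.1) holds for some $1<p<\infty$, as it does when $C_{NJ}(X)\le1.33$. Then $X$ has property (D), and every nonexpansive mapping $T:E\to KC(E)$ on a nonempty weakly compact convex set $E\subset X$ has a fixed point.*

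**Remark 3.3.** The step leading to (3.4) adapts an argument of Domínguez Benavides and Lorenzo Ramírez [9]; compare also [22]. Pairs like $a,b$ occur in [14, 15] and [8, Theorem 3.7], where $b$ is estimated through $\mu(X)$. The new step is to estimate $b$ by (3.4) and (3.5) together, which needs no second coefficient. Example 3.8 shows that (3.1) is strictly weaker than (1.1) for $p=2$.

We turn to normal structure. For $t\ge0$ with $2\theta t^3<1$, define the increasing function

$$\Phi_q(t)=t+\frac{\theta t^2(1+t)}{1-2\theta t^3}.$$

By (2.2), $M_p(X)^{-q}$ lies in its domain.

**Theorem 3.4.** *Let $1<p\le\infty$ and let $X$ be a Banach space without the Schur property. Then*

$$WCS(X)^q\ge\Phi_q\big(M_p(X)^{-q}\big). \tag{3.6}$$

*In particular, $WCS(X)^q\ge\Phi_q\big(g(C_{NJ}^{(p)}(X))\big)$ for $p<\infty$, and*

$$WCS(X)^2\ge\frac1{C_{NJ}(X)}+\frac{C_{NJ}(X)+1}{4C_{NJ}(X)^3-2},\qquad WCS(X)\ge\frac1{J(X)}+\frac{J(X)+1}{2J(X)^3-2}. \tag{3.7}$$

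*Proof.* Write $M=M_p(X)$ and $\kappa=M^{-q}$. Let $\{u_n\}$ be a sequence as in the definition of $WCS(X)$. After passing to a subsequence, we may assume that $\|u_n\|$ converges to its original upper limit. Form the seminorm (2.4) with $v=0$, and put

$$s_m=\Big|\sum_{i=1}^me_i\Big|,\qquad d_m=\min\Big\{\Big|\sum_{i=1}^{2m}\varepsilon_ie_i\Big|:\ \varepsilon_i=\pm1,\ \sum_{i=1}^{2m}\varepsilon_i=0\Big\}.$$

By Lemma 2.2, all these numbers are at least $s_1>0$. We must show that $(d_1/s_1)^q\ge\Phi_q(\kappa)$.

*Step 1: growth of $d_m$.* Let $y$ attain $d_m$, and let $y'$ be its translate by $2m$ places. Both $y+y'$ and $y-y'$ are admissible in the definition of $d_{2m}$. So (2.1) gives $d_{2m}\le2^{1/p}Md_m$. Since $2^{-q/p}=2\theta$, induction yields

$$d_{2^k}^{-q}\ge(2\theta\kappa)^k\,d_1^{-q}\qquad(k\ge0). \tag{3.8}$$

*Step 2: shortening a block.* Suppose that $w$ has the constant coefficient $\xi$ on a block $I$ of $2m$ consecutive positive indices, and let $\eta\ge0$. Form $w'$ by replacing this block with $m$ coefficients equal to $\xi+\eta$, keeping all other coefficients in their order. We claim that

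$$|w'|\le M\,\big\|(|w|,\eta d_m)\big\|_p. \tag{3.9}$$

Let $y$ be the translate to $I$ of a vector attaining $d_m$. On $I$, each of the vectors $w\pm\eta y$ has $m$ coefficients equal to $\xi+\eta$ and $m$ equal to $\xi-\eta$. Deleting the latter and closing the gaps produces $w'$ in both cases. Lemma 2.2 gives $|w'|\le\min\{|w+\eta y|,|w-\eta y|\}$, and (3.9) follows from (2.1).

*Step 3: a recursion for $s_m$.* Let $\xi,\eta,\zeta\ge0$. The vector $\xi\sum_{i=1}^{4m}e_i$ consists of two blocks of length $2m$. Apply Step 2 to the first block with increment $\eta$, and then to the second with increment $\zeta$. This gives

$$\Big|(\xi+\eta)\sum_{i=1}^me_i+(\xi+\zeta)\sum_{i=m+1}^{2m}e_i\Big|\le\big\|(M^2s_{4m}\xi,\ M^2d_m\eta,\ Md_m\zeta)\big\|_p.$$

We may instead treat the second block first, with increment $\eta$, and then the first block, with increment $\zeta$. This gives the same bound with $\eta$ and $\zeta$ interchanged on the left side only. Averaging the two vectors, we obtain

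$$\Big(\xi+\frac\eta2+\frac\zeta2\Big)s_{2m}\le\big\|(M^2s_{4m}\xi,\ M^2d_m\eta,\ Md_m\zeta)\big\|_p.$$

By (2.3),

$$s_{2m}^{-q}\ge\kappa^2s_{4m}^{-q}+\theta\kappa(1+\kappa)\,d_m^{-q}.$$

Iterating over $m=1,2,4,\ldots$ and using (3.8), we get

$$s_2^{-q}\ge\theta\kappa(1+\kappa)\sum_{k=0}^\infty\kappa^{2k}d_{2^k}^{-q}\ge\frac{\theta\kappa(1+\kappa)}{1-2\theta\kappa^3}\,d_1^{-q}. \tag{3.10}$$

*Step 4: conclusion.* Step 2 applied to $w=\xi(e_1+e_2)$ gives

$$(\xi+\eta)s_1\le\|(Ms_2\xi,\ Md_1\eta)\|_p\qquad(\xi,\eta\ge0).$$

By (2.3) and (3.10),

$$s_1^{-q}\ge\kappa\,(d_1^{-q}+s_2^{-q})\ge\Phi_q(\kappa)\,d_1^{-q}.$$

This proves (3.6). The other assertions follow from (2.2) and the monotonicity of $\Phi_q$. □

**Corollary 3.5.** *If $\Phi_q(M_p(X)^{-q})>1$ for some $1<p\le\infty$, then $X$ has uniform normal structure. In particular, each of the following conditions suffices:*

(i) *$C_{NJ}(X)<\gamma$, where $\gamma=1.3836\ldots$ is the only root greater than $1$ of $4t^4-4t^3-t^2-3t+2$;*

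(ii) *$J(X)<\delta$, where $\delta=1.6371\ldots$ is the only root greater than $1$ of $2t^4-2t^3-t^2-3t+2$.*

*Proof.* Let $\widetilde X$ be the ultrapower of $X$ along $\mathcal U$. Then $M_p(\widetilde X)=M_p(X)=:M$. Since $\Phi_q(1/2)\le5/7$, the hypothesis forces $M^{-q}>1/2$. Hence $J(\widetilde X)\le2^{1/p}M<2$, and $\widetilde X$ is reflexive. Either $\widetilde X$ is finite-dimensional, or Theorem 3.4 gives $WCS(\widetilde X)>1$. In both cases $\widetilde X$ has normal structure.

Suppose that $N(X)=1$. Choose convex sets $E_n\ni0$ of diameter $1$ with $r_{E_n}(E_n)\to1$. Then $E=\{(x_n)_{\mathcal U}:x_n\in E_n\}$ is a convex subset of $\widetilde X$ with $r_E(E)=\operatorname{diam}E=1$, a contradiction.

Finally, the right sides in (3.7) are strictly decreasing functions of $C_{NJ}(X)$ and $J(X)$. They equal $1$ at $\gamma$ and $\delta$, respectively. Together with (2.2), this gives (i) and (ii). □

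**Remark 3.6.** The closest earlier estimates are

$$WCS(X)^2\ge\frac{2C_{NJ}(X)+1}{2C_{NJ}(X)^2},\qquad WCS(X)\ge\frac{J(X)+1}{J(X)^2}$$

(see [4, 17, 21]). Both have $t+2\theta t^2$ in place of $\Phi_q(t)$, and they give exactly the thresholds (1.2). In our notation they follow from Step 4 and $s_2\le d_2\le2^{1/p}Md_1$. The gain comes from Step 3.

The inequalities (3.7) are strictly stronger whenever the earlier ones are nontrivial. Indeed, $t+2\theta t^2\ge1$ implies $t>1/2$, and hence $t+4\theta t^3>1$. The last inequality is equivalent to $\Phi_q(t)>t+2\theta t^2$. Also, the first inequality in (3.7) is an equality for $\ell_2$.

The next example limits any further improvement. It uses one of Bynum's spaces [2].

**Example 3.7.** Let $Y$ be $\ell_{3/2}$ with the equivalent norm $\|x\|=\max\{\|x^+\|_{3/2},\|x^-\|_{3/2}\}$. The convex hull of the unit vectors has diameter and radius $1$. So the reflexive space $Y$ lacks normal structure, and by Theorem 2.1 it fails the (DL)-condition. We show that

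$$C_{NJ}(Y)\le(5/3)^{2/3}<1.406,\qquad J(Y)\le(1+2/\sqrt3)^{2/3}<1.669. \tag{3.11}$$

Let $\alpha,\beta\ge0$ satisfy $\alpha^4+\beta^4=2$, and put $k(\alpha)=2\alpha/\sqrt{4-\alpha^2}$. We first check that

$$\alpha(a+b)^{3/2}+\beta(a-b)_+^{3/2}\le2a^{3/2}+k(\alpha)b^{3/2}\qquad(a,b\ge0). \tag{3.12}$$

By homogeneity and continuity we may take $b=1$. Let $h(a)=\alpha(a+1)^{3/2}+\beta(a-1)_+^{3/2}-2a^{3/2}$. Since $\alpha^2+\beta^2\le2$, the Cauchy–Schwarz inequality gives

$$\tfrac23h'(a)=\alpha\sqrt{a+1}+\beta\sqrt{a-1}-2\sqrt a\le0\qquad(a\ge1).$$

For $a\le1$ we have $h(a)=\alpha(a+1)^{3/2}-2a^{3/2}$. The maximum of this expression on $[0,\infty)$ is $k(\alpha)$, attained at $a=\alpha^2/(4-\alpha^2)$. This proves (3.12).

Next, the identity

$$(s^2+2)^2(4-s)-27s=(s-1)^2(16+s+2s^2-s^3),$$

with $s=\alpha^2\le2$, gives $k(\alpha)\le2(\alpha^4+2)/(3\sqrt3)$. The same holds for $\beta$, so $k(\alpha)+k(\beta)\le4/\sqrt3$.

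Now let $x,y\in Y$. Replacing $(x,y)$ by $(-x,-y)$, $(y,x)$ or $(-y,-x)$ if necessary, we may assume that $\|x\pm y\|=\|(x\pm y)^+\|_{3/2}$ for both signs. Apply (3.12) with $a=x_i^+$ and $b=|y_i|$, interchanging $\alpha$ and $\beta$ when $y_i<0$. Summing over $i$ gives

$$\alpha\|x+y\|^{3/2}+\beta\|x-y\|^{3/2}\le2\|x\|^{3/2}+\frac4{\sqrt3}\|y\|^{3/2}.$$

The choice $\alpha=\beta=1$ yields the bound for $J(Y)$. Taking the supremum over $\alpha,\beta$ on the left and using Hölder's inequality on the right, we obtain

$$2^{1/4}\big(\|x+y\|^2+\|x-y\|^2\big)^{3/4}\le(400/9)^{1/4}\big(\|x\|^2+\|y\|^2\big)^{3/4}.$$

Thus $C_{NJ}(Y)^3\le25/9$, and (3.11) is proved.

**Example 3.8.** There is a space that satisfies (3.1) but not (1.1) for $p=2$. Complexify the space $Y$ of Example 3.7 by setting

$$\|x+iy\|^2=\frac1\pi\int_0^{2\pi}\|x\cos t-y\sin t\|^2\,dt.$$

The resulting space $Y_{\mathbb C}$ contains $Y$ isometrically and has the same von Neumann–Jordan constant. Let $Z$ be the complex interpolation space $[Y_{\mathbb C},\ell_2(\mathbb C)]_{1/6}$, regarded as a real space.

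For any $X$, the number $\sqrt{2C_{NJ}(X)}$ is the norm of the operator $(x,y)\mapsto(x+y,x-y)$ on $X\oplus_2X$. Interpolating this operator (see [1]) gives

$$C_{NJ}(Z)\le C_{NJ}(Y)^{5/6}\le(5/3)^{5/9}<1.329<c_2.$$

So $Z$ satisfies (3.1).

The unit vectors $f_n$ are weakly null in $Z$, because $Y_{\mathbb C}$ embeds continuously in $Z$. The coordinate functionals have norm at most $1$ on both endpoint spaces, so $\|f_n\|_Z\ge1$. Also, $\|f_n-f_m\|_Z\le1^{5/6}(\sqrt2)^{1/6}$. Hence $WCS(Z)^2\le2^{1/6}<1.123$.

If (1.1) held for $Z$ with $p=2$, we would have $C_{NJ}(Z)<1.281$. Then (3.7) would give $WCS(Z)^2>1.136$, a contradiction.

For general background on the notions used here, see [12].
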